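# THE RATE OF CONVERGENCE OF A ONE-SIDED NEWTON METHOD FOR SYSTEMS OF EQUATIONS AND INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang's Newton method replaces each linearized equation by an inequality chosen according to the sign of its residual. We determine its rate of convergence with exact line search and with Pshenichnyi's stepsize. Over consistent linear systems with $\ell$ equations and any number of inequalities, the worst R-linear factor is $1-\Theta(\sqrt\ell\,4^{-\ell})$, with no dependence on conditioning. The examples attaining this order have exponentially many variables and inequalities. The upper bound extends to regular solutions of $C^1$ systems if the equations are affine, or if binding constraints are retained for the next step. Without such a safeguard, smooth regular systems with 24 equations can give factors arbitrarily close to 1.

## 1. Introduction

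We are concerned with the following problem.

**1.1** Find $x\in R^n$ with $g(x)\le0$ and $h(x)=0$, where $g:R^n\to R^m$ and $h:R^n\to R^\ell$ are $C^1$ and $\ell\ge1$.

The Newton methods of [Pshenichnyi, 1970] and [Robinson, 1972] converge quadratically near a regular solution, but their subproblems may be infeasible elsewhere. In [Huang, 1973, Algorithm 3.1] the subproblem is enlarged by allowing each equation to be overshot. Put
$$F(x)=\tfrac12\sum_j g_j(x)_+^2+\tfrac12\sum_j h_j(x)^2 .$$

**1.2 Algorithm** (Huang): Given $x_k$, stop if $F(x_k)=0$. Otherwise let the *side* $\sigma_{kj}$ be $+1$ if $h_j(x_k)>0$ and $-1$ if not. Let $z_k$ be the point nearest to $x_k$ that satisfies

**1.3** $\quad g(x_k)+\nabla g(x_k)(z-x_k)\le0,\qquad \sigma_{kj}\,[h_j(x_k)+\nabla h_j(x_k)(z-x_k)]\le0\quad(j=1,\dots,\ell).$

Put $p_k=z_k-x_k$, $f_k(\lambda)=F(x_k+\lambda p_k)$ and $x_{k+1}=x_k+\lambda_kp_k$, where $\lambda_k$ is given by one of two rules.

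**1.4a** (Exact line search) $\lambda_k$ minimizes $f_k$ on $[0,1]$. With this rule we set $\varepsilon=1$.

**1.4b** (Pshenichnyi's stepsize) $\lambda_k$ is the largest of $1,\frac12,\frac14,\dots$ with $f_k(\lambda)\le(1-\varepsilon\lambda)f_k(0)$, where $0<\varepsilon<1$ is fixed.

Huang proves R-linear convergence, with a factor that depends on how nearly dependent the gradients are. For these two stepsizes he also proves R-superlinear convergence, assuming that each $\nabla(h_j^2)$ is Hölder continuous on $R^n$ with an exponent greater than 1. That assumption makes $h_j^2$ affine, hence constant. Together with his independence assumption it therefore excludes all equations. So the question remains: what does overshooting cost when equations are present?

To our knowledge this has not been studied. One-sided treatment of equations also appears in [Mayne and Polak, 1976], but there the sides are fixed and a penalty enforces equality. For linear systems, 1.2 is a relaxed projection method, and the usual rates for such methods involve the error-bound constant of [Hoffman, 1952]; see [Leventhal and Lewis, 2010].

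In Section 2 we show that on linear systems no such constant is needed. The R-factor $\limsup\|x_k-\bar x\|^{1/k}$ is at most $\exp(-\varepsilon\sqrt\ell/(22\cdot4^\ell))$. The same holds at regular solutions of nonlinear systems under a safeguard which has no effect when $h$ is affine. Section 3 constructs systems with prescribed iterates. In Section 4 we use it to show that the order $\sqrt\ell\,4^{-\ell}$ is exact. In Section 5 we show that, without the safeguard, no bound below 1 in terms of $\ell$ alone holds for nonlinear $h$.

All norms are Euclidean, and $W=\binom{\ell}{\lfloor\ell/2\rfloor}\le2^\ell/\sqrt\ell$.

## 2. A Rate That Depends Only on the Number of Equations

We begin with affine $g$ and $h$. Consider points $x_k,z_k$ and stepsizes $\lambda_k\in[0,1]$ with $x_{k+1}=x_k+\lambda_k(z_k-x_k)$. Let $S_k=\{j\mid h_j(z_k)=0\}$, and write
$$k\to i\quad\text{if}\quad\langle x_k-z_k,\;z_i-z_k\rangle\le0 .$$

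**2.1 Assumptions**

**2.1a** $g(z_k)\le0$, and $h_j(x_k)h_j(z_k)\le0$ for all $j$.

**2.1b** $k\to i$ whenever $S_k\subset S_i$, and $k\to k+1$ whenever $\lambda_k<1$.

**2.1c** $f_k(\lambda_k)\le(1-\varepsilon\lambda_k)f_k(0)$, and $f_k'(\lambda_k)\ge-f_k(0)$ whenever $\lambda_k<1$.

**2.2 Lemma:** If $g$ and $h$ are affine, Algorithm 1.2 satisfies 2.1.

**Proof:** Condition 2.1a follows from 1.3. Suppose $g(z)\le0$ and $\sigma_{kj}h_j(z)\le0$ for $j\in S_k$. Then the points of $[z_k,z]$ near $z_k$ satisfy 1.3, so $\langle x_k-z_k,z-z_k\rangle\le0$. This applies to $z=z_i$ if $S_k\subset S_i$. It also applies to $z=z_{k+1}$ if $\lambda_k<1$, because for $j\in S_k$ we have $h_j(x_{k+1})=(1-\lambda_k)h_j(x_k)$, so the side of $h_j$ is unchanged. This proves 2.1b.

By 2.1a, each term $\phi$ of $f_k$ is, on $[0,1]$, a quadratic or a decreasing quadratic cut off at its zero, and $\phi'(0)\le-2\phi(0)$. In both cases $\phi'$ is concave and $\phi(\lambda)\le(1-\lambda)\phi(0)+\frac12\lambda\phi'(\lambda)$. Summing gives

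**2.3** $\quad f_k(\lambda)\le(1-\lambda)f_k(0)+\tfrac12\lambda f_k'(\lambda).$

Under 1.4a we have $f_k'(\lambda_k)\le0$, with equality if $\lambda_k<1$, and 2.1c follows. Under 1.4b with $\lambda_k<1$, the step $2\lambda_k$ was rejected. Concavity of $f_k'$ then gives
$$f_k'(\lambda_k)\ge\frac{f_k(2\lambda_k)-f_k(0)}{2\lambda_k}\ge-\varepsilon f_k(0).\qquad∎$$

The next lemma shows that the stepsizes cannot all be small for long unless $F$ is halved. It sums the relation $\to$ around a cycle, as in the cyclic monotonicity of normal cones [Rockafellar, 1966]. The cycle is kept short by Sperner's theorem: at most $W$ subsets of an $\ell$-element set can be pairwise incomparable [Sperner, 1928].

**2.4 Lemma:** Let $g,h$ be affine and let 2.1 hold for the points with indices $0,\dots,2^\ell$. Then $F(x_{2^\ell})\le e^{-\varepsilon/(11W)}F(x_0)$.

**Proof:** Let $\Lambda=\sum_{k<2^\ell}\lambda_k$. If $\Lambda\ge1/(11W)$, the result follows from 2.1c. So assume $\Lambda<1/(11W)$. Then every $\lambda_k<1$, and $\kappa:=\Lambda/(1-\Lambda)<1/(10W)$.

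Two of the sets $S_0,\dots,S_{2^\ell}$ coincide. Hence we can choose $a<b$ with $S_b\subset S_a$ and $b-a$ minimal. Translate so that $z_a=0$, and let $\varrho=\max_{a\le i\le b}\|z_i\|=\|z_c\|$. We claim that $\varrho=0$.

Suppose not, so that $c>a$. Take a shortest increasing chain $a=k_0\to k_1\to\dots\to k_s=c$. The sets $S_{k_1},S_{k_3},\dots$ are pairwise incomparable: inclusion of an earlier set in a later one would shorten the chain, and the opposite inclusion would contradict the minimality of $b-a$. So $s\le2W$. In the same way at most $2W$ arrows lead from $c$ to $b$. Adding $b\to a$, we get a closed chain through $a$ and $c$ with at most $5W$ arrows.

For $a\le i\le b$ we can write $x_i=\pi_ix_a+\xi_i$, where $\pi_i=\prod_{a\le j<i}(1-\lambda_j)\ge1-\Lambda$ and $\|\xi_i\|\le(1-\pi_i)\varrho$. For an arrow $i\to j$ put $\Delta=z_j-z_i$. Dividing $\langle x_i-z_i,\Delta\rangle\le0$ by $\pi_i$ gives
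$$\langle x_a-z_i,\Delta\rangle\le\langle(\pi_i^{-1}-1)z_i-\pi_i^{-1}\xi_i,\;\Delta\rangle\le2\kappa\varrho\|\Delta\|.$$
Around the closed chain, $\sum\Delta=0$ and $-\sum\langle z_i,\Delta\rangle=\frac12\sum\|\Delta\|^2$. Therefore
$$\frac1{5W}\Big(\sum\|\Delta\|\Big)^2\le\sum\|\Delta\|^2\le4\kappa\varrho\sum\|\Delta\| .$$
Since $\sum\|\Delta\|\ge2\varrho$, this gives $\kappa\ge1/(10W)$, a contradiction.

Thus $z_{a+1}=z_a$. By 2.1c at $a$ and 2.1a at $a+1$,
$$-F(x_a)\le(1-\lambda_a)f_a'(\lambda_a)=\nabla F(x_{a+1})(z_{a+1}-x_{a+1})\le-2F(x_{a+1}).$$
So $F$ is halved at step $a$, and it never increases. ∎

**2.5 Theorem** (Linear systems): Let $g,h$ be affine and let 1.1 have a solution. From any starting point, Algorithm 1.2 either stops at a solution or satisfies
$$F(x_{k+2^\ell})\le e^{-\varepsilon/(11W)}F(x_k)\quad\text{for all }k.$$
In the latter case it converges to a solution $\bar x$, and

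**2.6** $\quad\displaystyle\limsup_k\|x_k-\bar x\|^{1/k}\le\exp\Big(-\frac{\varepsilon}{22\cdot2^\ell W}\Big)\le\exp\Big(-\frac{\varepsilon\sqrt\ell}{22\cdot4^\ell}\Big).$

**Proof:** Every solution satisfies 1.3, so the algorithm is well defined, and $\|p_k\|=O(F(x_k)^{1/2})$ by Hoffman's error bound. Apply Lemmas 2.2 and 2.4 and sum the steps. ∎

When $h$ is nonlinear, a second-order term can change the side of an equation whose constraint was binding. This destroys the relation $k\to k+1$. It can be restored as follows.

**2.7 Safeguard:** If $\lambda_k<1$, impose again at step $k+1$ every one-sided constraint on $h$ that was binding at $z_k$, with the same side and linearized at $x_{k+1}$. These constraints are added to 1.3.

By the proof of Lemma 2.2, the safeguard adds nothing when $h$ is affine. Call a solution $\bar x$ *regular* if
$$\sum_{g_j(\bar x)=0}u_j\nabla g_j(\bar x)+\sum_jy_j\nabla h_j(\bar x)=0,\quad u\ge0,$$
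implies $u=0$ and $y=0$. This is the Mangasarian–Fromovitz condition.

**2.8 Theorem** (Nonlinear systems): Let $\bar x$ be a regular solution of 1.1. Suppose that $h$ is affine or that 2.7 is used. For each $\theta>e^{-\varepsilon/(11W)}$ there is a neighborhood $V$ of $\bar x$ such that, if $x_k\in V$, the algorithm either stops within $2^\ell$ steps or satisfies $F(x_{k+2^\ell})\le\theta F(x_k)$. Every run converging to $\bar x$ satisfies 2.6.

**Proof:** We use two standard consequences of regularity, valid for $x_k$ near $\bar x$. First, the linearized system with all its equations retained has a solution within $O(F(x_k)^{1/2})$ of $x_k$. Hence $\|p_k\|=O(F(x_k)^{1/2})$. Second, the multipliers in the optimality condition

**2.9** $\quad x_k-z_k=\sum_ju_{kj}\nabla g_j(x_k)+\sum_jy_{kj}\nabla h_j(x_k),\qquad u_k\ge0,$

are $O(\|p_k\|)$. Here $y_{kj}\ne0$ only if the constraint on $h_j$ with side $\operatorname{sign}y_{kj}$ is imposed and binding.

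Suppose the first assertion fails. After shifting indices we have a sequence of runs with $x_0\to\bar x$ and $F(x_{2^\ell})>\theta F(x_0)$. Put $\delta=F(x_0)^{1/2}$. Replace $x$ by $(x-x_0)/\delta$, and divide $g$, $h$ and the multipliers by $\delta$. Pass to a subsequence along which the points, stepsizes and multipliers with indices $0,\dots,2^\ell$ converge, and the imposed sides are constant. We may also assume that each rescaled $g_j$ either tends to $-\infty$ or converges in $C^1$ on bounded sets to an affine function, and that the rescaled $h$ converges in the same sense. Discard the $g_j$ of the first kind; they eventually affect neither $F$ nor 2.9.

The affine limit satisfies 2.1a, 2.9 and complementary slackness. Hence, in the limit,
$$\langle x_k-z_k,z_i-z_k\rangle\le\sum_jy_{kj}h_j(z_i).$$
The right side vanishes if $S_k\subset S_i$. It is nonpositive if $i=k+1$ and $\lambda_k<1$, by the safeguard. So 2.1b holds.

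Under 1.4a the limiting $\lambda_k$ minimizes the limiting $f_k$. Under 1.4b the acceptance of $\lambda_k$ and the rejection of $2\lambda_k$ pass to the limit as weak inequalities. In both cases 2.1c follows as in Lemma 2.2. (If $\lambda_k\to0$ under 1.4b, the mean value theorem gives $f_k'(0)\ge-\varepsilon f_k(0)$ directly.) The limit has $F(x_0)=1$ and $F(x_{2^\ell})\ge\theta$, contradicting Lemma 2.4.

Finally, 2.6 follows from $\|p_k\|=O(F(x_k)^{1/2})$, since $\theta>e^{-\varepsilon/(11W)}$ is arbitrary. ∎

## 3. Systems with Prescribed Iterates

Let $M\ge6$ be even. Let $\lambda_k\in\{\frac12,\frac14,\dots\}$ have period $M$, with $\lambda_k=\frac12$ for $M-6\le k<M$. Put
$$w_k=\frac{\lambda_k}{1-\lambda_k},\qquad\mu_k=\prod_{0\le j<k}(1-\lambda_j).$$
The first lemma turns a closed plane polygon into a self-similar sequence of relaxed projections. The second chooses $g$ and $h$ so that the algorithm follows this sequence.

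**3.1 Lemma:** Let $v_k,t_k\in R^2$ have period $M$, with $t_k\ne0$ and $v_{k+1}=v_k+w_kt_k$. Put $\nu_k=v_k-t_k$. Let $\mathcal P$ be a set of pairs $(k,i)$ of distinct indices in $\{0,\dots,M-1\}$, each satisfying one of the following:

(a) $\langle\nu_k-\nu_i,t_i\rangle<0$;

(b) $(v_k,t_k)=(v_i,t_i)$ and $k,i\ne M-1$.

Then there are $\gamma\in(1,1.1)$ and $x_k,z_k\in R^M$ with
$$x_{k+1}=x_k+\lambda_k(z_k-x_k),\qquad x_{k+M}=\gamma\mu_Mx_k,$$
such that $D_{ki}:=\langle x_k-z_k,z_i\rangle$ is zero for $i=k$ and negative for $(k,i)\in\mathcal P$. Moreover $\|x_k\|$ decreases strictly, and both $\{z_k\}_{k<M}$ and $\{x_k-z_k\}_{k<M}$ are bases.

**Proof:** For any $M$-periodic sequence $\nu_k$, in any dimension, the recursion $v_{k+1}=v_k+w_k(v_k-\nu_k)$ has a unique $M$-periodic solution, because $\prod(1+w_k)\ne1$. Thus $t_k=v_k-\nu_k$ depends linearly on the sequence $\nu$.

We first arrange (a) for all pairs. Let $a_0=1$ and $a_{k+1}=(1+w_k/2)a_k$ for $k<M-2$. Choose $a_{M-1}$ so that the solution of the scalar recursion with $\nu_k=a_k$ and initial value 2 is periodic. For $k\le M-2$ this solution is $2a_k$, so the associated $t_k$ is $a_k$. With $e_k$ the coordinate vectors of $R^M$, replace $\nu_k$ by
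$$\Big(\nu_k-\frac{\delta^2a_k^2\,t_k}{2\|t_k\|^2},\;\;\delta a_k,\;\;\delta^2e_k\Big).$$
For a pair of type (b), the new value of $\langle\nu_k-\nu_i,t_i\rangle$ is
$$\delta^2\big[-\tfrac12(a_k^2-a_i^2)+(a_k-a_i)a_i\big]+O(\delta^4)=-\tfrac12\delta^2(a_k-a_i)^2+O(\delta^4).$$
So for small $\delta>0$ all pairs satisfy (a), each $t_k\neq0$, and $\nu_0,\dots,\nu_{M-1}$ are linearly independent.

Now put $n_k=(1,\tau\nu_k)$. Let $z_k$ be the projection of $x_k$ onto $n_k^\perp$, and let $x_{k+1}=x_k+\lambda_k(z_k-x_k)$. At $\tau=0$ the linear map $x_0\mapsto x_M$ is $\operatorname{diag}(\mu_M,I)$. So for small $\tau$ it has a simple real eigenvalue $\gamma\mu_M$, with $\gamma\to1$ as $\tau\to0$. Take for $x_0$ the eigenvector with first coordinate 1; it is analytic in $\tau$.

To first order in $\tau$, the remaining coordinates of $x_k/\mu_k$ form a periodic solution of the recursion above. Hence
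$$x_k-z_k=\mu_k(1+O(\tau))\,n_k,\qquad z_k=\mu_k\big(O(\tau),\;\tau t_k+O(\tau^2)\big).$$
It follows that
$$\langle n_k,z_i\rangle=\langle n_k-n_i,z_i\rangle=\mu_i\tau^2\langle\nu_k-\nu_i,t_i\rangle+O(\tau^3).$$
For small $\tau>0$ this gives the signs of $D_{ki}$.

The vectors $z_k$ and $x_k-z_k$ are orthogonal and nonzero. So $(1-\lambda_k)\|x_k\|<\|x_{k+1}\|<\|x_k\|$, whence $1<\gamma<1/\mu_M$. Since $(1-\gamma\mu_M)x_0=x_0-x_M$, all our points lie in the span of the $n_k$, which we identify with $R^M$. Finally,

**3.2** $\quad\displaystyle(\gamma-1)\frac{x_k}{\mu_k}=\sum_{i=k}^{k+M-1}\frac{\lambda_i}{\mu_{i+1}}z_i .$

Thus $z_0,\dots,z_{M-1}$ span every $x_k$, and therefore every $n_k$. ∎

**3.3 Lemma:** Let $x_k,z_k,\gamma$ be as in Lemma 3.1. Let $R_k\in R^N$ and $\sigma_k\in\{\pm1\}^N$ satisfy $R_{k+M}=\gamma R_k$, $\sigma_{k+M}=\sigma_k$ and

**3.4** $\quad\sigma_{kj}R_{kj}\ge0,\qquad\sigma_{kj}s_{kj}\le0,\qquad\text{where }s_k=\mu_{k+1}(R_{k+1}-R_k)/\lambda_k .$

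Suppose that for $0\le k<M$ there is a vector $y_k\ge0$, supported on coordinates with $\sigma_{kj}=1$ and $s_{kj}=0$, such that

**3.5** $\quad\langle y_k,s_i\rangle>D_{ki}\qquad(0\le i<M,\ i\ne k).$

Then there are linear $g,h$, with $m=M$, $\ell=N+4$ and $n=m+\ell$, such that $(g,h)$ is invertible and $g(x_k)<0$, and the following holds. If the first $N$ equations are given the sides $\sigma_k$, Algorithm 1.2 generates $\{x_k\}$ with either stepsize. When no $R_{kj}$ is zero, these are the sides the algorithm itself chooses.

**Proof:** We append four coordinates to $R_k$ to control the line search. The first three equal 1 for $0\le k\le M-6$. In the last six steps of the period each in turn moves from 1 to $-\frac1{10}$ and then to $\gamma$. Their contribution to
$$E_k=\langle R_{k+1},\,R_k-(1-\lambda_k)R_{k+1}\rangle$$
is positive at every step. Indeed, a resting coordinate contributes at least $\lambda_k$, and in the last six steps the moving one contributes at least $-0.715$. Multiply the original $N$ coordinates by a small positive number and divide the $y_k$ by it. Then $E_k>0$ for all $k$.

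The fourth coordinate is $(-1)^kb_k$, where $b_{k+1}$ is the positive root of
$$(1-\lambda_k)b_{k+1}^2+b_kb_{k+1}=E_k .$$
The map $b_0\mapsto b_M/\gamma$ is continuous, positive and bounded on $[0,\infty)$. Take $b_0$ to be a fixed point. Extend $y_k$ by zeros and $\sigma_k$ by the signs of the new coordinates. The enlarged sequence satisfies $R_{k+M}=\gamma R_k$ and 3.4. With $r_k=\mu_kR_k$, it also satisfies

**3.6** $\quad r_{k+1}=r_k+\lambda_k(s_k-r_k),\qquad\langle r_{k+1},s_k-r_k\rangle=0 .$

Define $A$ by $Az_i=s_i$. The difference $Ax_k-r_k$ is multiplied over one period both by $\mu_M$ and by $\gamma\mu_M$, so it is zero. On $R^M\times R^\ell$, with our points embedded in the first factor, put
$$h(x,x')=Ax+x',\qquad g_k(x,x')=\langle x_k-z_k,x\rangle-\langle y_k,h(x,x')\rangle\quad(0\le k<M).$$
This map is invertible. By 3.5, $g_k(z_i)<0$ for $i\ne k$, and $g_k(z_k)=0$. Hence $g(x_k)<0$ by 3.2.

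By self-similarity it suffices to check the steps $0\le k<M$. The point $z_k$ satisfies 1.3. Every point satisfying 1.3 has
$$\langle x_k-z_k,x\rangle\le\langle y_k,h(x,x')\rangle\le0 ,$$
and $z_k$ is the projection of $x_k$ onto this half-space. So $z_k$ solves the subproblem.

On $[x_k,z_k]$ we have $F=\frac12\|h\|^2$. By 3.6, $f_k$ is a strictly convex quadratic with minimizer $\lambda_k$. Thus 1.4a chooses $\lambda_k$. So does 1.4b, because $\lambda_k$ is accepted by 2.3, while $f_k(\lambda)\ge f_k(0)$ for $\lambda\ge2\lambda_k$. ∎

**3.7 Remark:** Suppose $\langle y_k,s_i\rangle\ge0$, with equality for $i\neq k$ only when $(k,i)\in\mathcal P$. Then a large multiple of $y_k$ satisfies 3.5.

**3.8 Construction** (Label coordinates): Give each step $k$ a label $L(k)$, with period $M$ and with equal labels at least three steps apart. For each label $L$ choose $\alpha_k>0$ with $\alpha_{k+M}=\gamma\alpha_k$, such that $\alpha_{k+1}>\alpha_k$ if $L\in\{L(k),L(k+1)\}$ and $\alpha_{k+1}=\alpha_k$ otherwise. Assign to $L$ two coordinates of $R_k$:

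| Case | Values | Sides |
|---|---|---|
| $L(k+1)=L$ | $\alpha_k(1,-\eta)$ | $(+,-)$ |
| $L(k)=L$ | $\alpha_k(-\eta,1)$ | $(-,+)$ |
| otherwise | $\alpha_k(1,\eta)$ | $(+,+)$ |

For $0\le\eta\le\frac12$ these satisfy 3.4. They may belong to the support of $y_k$ if $L\notin\{L(k),L(k+1),L(k+2)\}$. When $\eta=0$ it is enough that $L\notin\{L(k),L(k+1)\}$.

Also when $\eta=0$, the two coordinates sum to $\alpha_k$. The corresponding two entries of $s_i$ then have a nonnegative sum, which is positive exactly when $L\in\{L(i),L(i+1)\}$.

## 4. Sharpness of the Rate for Linear Systems

The two factors in 2.6 suggest the form of a slow run. It should circle a polygon with about $W$ vertices, and spend about $2^\ell$ steps at one of them on every lap. We need a walk through sign patterns that permits this. Our walk is related to snakes of positive density in the cube [Wojciechowski, 1989], and its tree of suffixes was suggested by the cool-lex order of [Ruskey and Williams, 2009]. No result of those papers is used.

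A *move* $e$ passes from a set $X_e\subset\{1,\dots,d\}$ to a set $X_e'\subset\{1,\dots,d\}$. Put $U_e=X_e\cup X_e'$.

**4.1 Lemma:** There are constants $c>0$ and $K$ such that, for every large $d$ divisible by 4, there is a closed walk of moves in two consecutive parts. The first part has an even number of moves, at least $c2^d/\sqrt d$. The second has at least $c2^d$ moves. The moves can be given $K$ colors, and the complement of each $U_e$ a linear order, so that for distinct moves $e,f$ of the same color:

(a) if $U_f\not\subset U_e$, the first element of $U_f\setminus U_e$ in the order of $e$ belongs to $X_f\cap X_f'$;

(b) if $U_f\subset U_e$, both moves lie in the second part and $f$ comes after $e$.

**Proof:** Regard sets as binary words of $B=d/4$ blocks of four bits, and write $|Z|$ for the number of ones in $Z$. For $32\le q\le B$, $|u-q|\le q/2$ and a word $Z$ of $B-q$ blocks, let $(q,u,Z)$ denote the following word.

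- Each block $j\le q$ has two head bits $P_j,Q_j$ and two ballast bits.
- $(P_j,Q_j)=(1,0)$ for $j\le q-2$, and $(P_j,Q_j)=(0,1)$ for $j=q-1,q$.
- The first $u$ of the $2q$ ballast bits are 1 and the others are 0.
- The remaining blocks spell $Z$.

If $\beta$ is a block, the *parent* of $(q,u,\beta Z)$ is $(q+1,u',Z)$, where $u'=u+|\beta|-1$. Both words have the same weight, that is, the same number of ones.

Call a leaf $(32,32,Z)$ *good* if all its ancestors satisfy $|u-q|\le q/2$. For random $Z$, the value of $u-q$ at level $q$ is a sum of $4(q-32)$ independent variables $\pm\frac12$. By Hoeffding's inequality a leaf is bad with probability at most $\sum_{q\ge33}2e^{-q/8}<\frac12$. The good leaves and their ancestors form a forest. Its roots $(B,u,\emptyset)$ are nested, and different trees have different weights.

By Chebyshev's inequality, at least a quarter of the $2^{d-128}$ leaves are good and have weight within $2\sqrt B$ of the mean. So, for a suitable $c$, the forest has at least $c2^d$ edges and some tree has at least $c2^d/\sqrt d$.

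The first part of the walk tours that tree from its root, using every edge once in each direction. The second part goes to the heaviest root, tours all the trees in order of decreasing weight, and returns to the starting root. Each passage between roots is a single move.

Color a move along the edge above $(q,u,\beta Z)$ by its part, its direction, $q\bmod3$, $u\bmod4$ and $\beta$. Order the complement of $U_e$ in three groups:

1. $P_q$, and the $Q_j$ with $j\le q-3$ and $j\equiv q\pmod3$;
2. the ballast bit numbered $\max(u,u')+1$, which is at most $3q/2+4\le2q$;
3. all other bits.

Let $f\ne e$ have the same color, with parameters $q_f,u_f,Z_f$.

Suppose $q_f\ne q$. The move $f$ changes head bits only in blocks $q_f\pm1$, so it changes no bit of group 1. Both its words contain $P_q$ if $q_f>q$, and both contain $Q_{q_f}$ if $q_f<q$. So $U_f\not\subset U_e$ and (a) holds.

Suppose $q_f=q$ and $u_f>u$. Then $U_f$ misses group 1. Since $u_f\ge u+4$ and $|u'-u|\le3$, both words of $f$ contain the bit of group 2. Again $U_f\not\subset U_e$ and (a) holds.

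Suppose $q_f=q$ and $u_f\le u$. Then $U_f\setminus U_e=Z_f\setminus Z$, and $f$ does not change these bits. This gives (a). If the difference is empty, $f$ has smaller weight than $e$, which gives (b).

Give the first and last moves of the second part colors of their own. Give the other passages between roots two new colors alternately, and order their bits by position. Among passages of one color, a later $f$ has $U_f\subset U_e$. An earlier $f$ has $X_f\supset X_f'\supsetneq U_e$, and the first ballast bit outside $U_e$ lies in $X_f'$. ∎

**4.2 Theorem** (Sharpness): There is a constant $C$ such that for every large $\ell$ there are a linear system 1.1 with $\ell$ equations and invertible $(g,h)$, and a starting point, for which Algorithm 1.2 with either stepsize converges to $0$ and
$$\lim_k\|x_k\|^{1/k}\ge\exp(-C\sqrt\ell\,4^{-\ell}).$$

**Proof:** *The schedule.* Spend five steps on each move of the walk in Lemma 4.1. This gives a *long lap* with $H$ steps in its first part and $G$ in its second. A *short lap* has 20 steps, spent on four moves from the starting set to itself, each with a new color. One period consists of $H$ long laps followed by a short lap. So $M=H(H+G)+20$, which is even.

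Steps in the second part of a long lap are called *straight*, and all others *turning*. The *position* of a step is its place in a long lap or in the short lap. Its label is the color of its move together with its number, from 1 to 5, within the move.

*The polygon.* Put $\omega=2\pi/H$. In the first part of a long lap use the stepsize $\lambda\in[2\omega^2,4\omega^2)$ that is a power of $\frac12$. For straight steps use a very small power $\lambda'$ of $\frac12$, and in the short lap use $\frac12$. Let $w,w'$ correspond to $\lambda,\lambda'$.

Let $t_k$ be the unit vector at angle $j\omega$ in step $j=0,\dots,H-1$ of a long lap, at angle 0 in straight steps, and at angle $j\pi/10$ in step $j=0,\dots,19$ of the short lap. Then lengthen the vector at $j=H/2$ in each long lap by the factor $1+Gw'/w$. Now $\sum w_kt_k=0$ over each lap. Starting from $v_0=0$, the pair $(v_k,t_k)$ therefore depends only on the position of $k$.

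For $k<i$ we have

**4.3** $\quad\displaystyle\langle\nu_k-\nu_i,t_i\rangle=\langle t_i-t_k,t_i\rangle-\sum_{j=k}^{i-1}w_j\langle t_j,t_i\rangle .$

We claim this is negative if at most two of the steps $k,\dots,i-1$ are turning. If none is, it equals $-\sum w_j$. Otherwise consider first the limit $\lambda'=0$. Each turning step rotates $t$ through an angle $\omega_j\le\pi/10$ with $w_j>2\omega_j^2$. So 4.3 is at most
$$\tfrac12\Big(\sum\omega_j\Big)^2-\tfrac12\sum w_j<0 .$$
These finitely many inequalities persist for small $\lambda'$. Fix such a $\lambda'$ with $HG\lambda'\le1$.

Let $\mathcal P$ consist of the pairs $(k,i)$, $k\ne i$, for which some $i'\ge k$ has the position of $i$ and at most two of the steps $k,\dots,i'-1$ are turning. Each pair satisfies 3.1(a) if $i'>k$, and 3.1(b) if $i'=k$. Apply Lemma 3.1.

*The residuals.* Use the label coordinates 3.8, together with the following *data coordinates*. Let the current set $Y_k$ be $X_e$ at the start of steps 1, 2, 3 of a move $e$, and $X_e'$ at the start of steps 4, 5. Extend $Y_k$ periodically to all integers. For each $j$ whose membership in $Y_k$ is not constant, let $k_0\le k$ be the time at which it last changed, and put
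$$R_{kj}=\gamma^{k_0/M}\quad\text{if }j\notin Y_k,\qquad R_{kj}=-\frac{\gamma^{k_0/M}}{k-k_0+1}\quad\text{if }j\in Y_k .$$
With their own signs as sides, these coordinates satisfy 3.4. Moreover $s_{kj}$ is positive for $j\in Y_k$, negative for $j\in Y_{k+1}\setminus Y_k$, and zero otherwise. In particular, negative data entries occur only in the third step of a move.

*The vectors $y_k$.* For a move $e$, let $y^e$ be supported on the data coordinates outside $U_e$, with positive entries decreasing rapidly in the order of $e$. (Any order will do in the short lap.) If the decrease is rapid enough, 4.1(a) gives, for every step $i$ of a move $f$ with the color of $e$,

**4.4** $\quad\langle y^e,s_i\rangle\ge0$, with equality only if $U_f\subset U_e$.

Let step $k$ belong to $e$, and let $e^+$ be the next move. The data part of $y_k$ is $y^e$ in steps 1, 2, 3 and $y^e+y^{e^+}$ in steps 4, 5. On both coordinates of each label outside $\{L(k),L(k+1),L(k+2)\}$, let $y_k$ equal a large number $T$. Its other entries are zero. The support condition of Lemma 3.3 holds for all $\eta\in[0,\frac12]$.

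Take first $\eta=0$. The label coordinates then contribute a nonnegative amount to $\langle y_k,s_i\rangle$. If $L(i)\notin\{L(k),L(k+1),L(k+2)\}$, their contribution is positive, so $\langle y_k,s_i\rangle>0$ for large $T$.

Otherwise $L(i)=L(k')$ for some $k'\in\{k,k+1,k+2\}$. Let $e'$ and $f$ be the moves containing $k'$ and $i$. If $k$ is step 1, 2 or 3 of $e$, then $e'=e$. If $k$ is step 4 or 5, then $i$ is not a third step, so the data part of $s_i$ is nonnegative. In both cases
$$\langle y_k,s_i\rangle\ge\langle y^{e'},s_i\rangle\ge0 .$$
If $\langle y_k,s_i\rangle=0$, then 4.4 and 4.1(b) show that $i$ has the position of $k'$, or a later position reached from $k'$ by straight steps. Hence $i=k$ or $(k,i)\in\mathcal P$.

By Remark 3.7 we can scale the $y_k$ to satisfy 3.5. These inequalities are strict, so they persist for small $\eta>0$. Then no $R_{kj}$ vanishes, and Lemma 3.3 yields a run of Algorithm 1.2.

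*The rate.* Over one period,
$$\sum\lambda_k\le4H^2\omega^2+HG\lambda'+10<170 ,$$
so $\mu_M\ge e^{-340}$. Since $M\ge HG\ge c^24^d/\sqrt d$,
$$\lim\|x_k\|^{1/k}=(\gamma\mu_M)^{1/M}\ge\exp(-340\,c^{-2}\sqrt d\,4^{-d}).$$
There are at most $d+10(K+4)+4$ equations. Given $\ell$, take the largest multiple $d$ of 4 for which this number is at most $\ell$. Make up the difference with equations setting new variables to zero, and start those variables at zero. Since $\ell-d$ is bounded, the theorem follows. ∎

**4.5 Remark:** For fixed $\varepsilon$, Theorems 2.5 and 4.2 show that the worst R-factor over consistent linear systems is $1-\Theta(\sqrt\ell\,4^{-\ell})$. The constant $C$ is very large, and the examples have exponentially many variables and inequalities. For $m=0$ the upper bound applies, but we do not claim that it is sharp.

## 5. Nonlinear Equations without the Safeguard

In Section 4 the label coordinates changed side through small nonzero residuals. A nonlinear term can change the side of a residual that is zero to first order. This removes the need for long laps.

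**5.1 Theorem:** Fix one of the stepsize rules 1.4 and a number $r<1$. There is a $C^\infty$ system 1.1 with $\ell=24$, whose Jacobian $\nabla(g,h)$ is square and nonsingular at the solution $0$, for which a run of Algorithm 1.2 converges to $0$ with $\lim\|x_k\|^{1/k}>r$.

**Proof:** Let $J\ge2$ be a power of 2. A period consists of $J$ laps of four steps with stepsize $1/J$, followed by one lap of six steps with stepsize $\frac12$. Let $t_k$ run through the fourth roots of unity in the former laps and the sixth roots in the latter, and put $v_0=0$. Label each step by its position, so that there are ten labels. Let $\mathcal P$ be the pairs of distinct steps with equal labels. They satisfy 3.1(b), so Lemma 3.1 applies.

Use only the 20 label coordinates, with $\eta=0$. Let $y_k$ be 1 on the coordinates of the labels outside $\{L(k),L(k+1)\}$ and 0 elsewhere. Then $\langle y_k,s_i\rangle\ge0$, with equality only if $L(i),L(i+1)\in\{L(k),L(k+1)\}$. No two labels follow one another in both orders, so equality forces $L(i)=L(k)$.

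By Remark 3.7 and Lemma 3.3 we obtain linear $g,h$ with 24 equations, for which $\{x_k\}$ is generated with the prescribed sides $\sigma_k$. Here $M=4J+6$ and $\mu_M\ge2^{-14}$. The R-factor is thus at least $2^{-14/M}$, which exceeds $r$ for large $J$.

It remains to make the algorithm choose these sides. By self-similarity there is $\kappa>0$ such that the closed balls with centers $x_k$ and radii $\kappa\|x_k\|$ are disjoint and lie in $\{g<0\}$. Put $\zeta_k=\zeta e^{-k^2}$, with $\zeta>0$ small. Choose affine maps $\psi_k$ with
$$\psi_k(x_k)=\zeta_k\sigma_k,\qquad\psi_k(z_k)=0,$$
and, for $k\ge1$,

**5.2** $\quad\langle h(x_k)+\zeta_k\sigma_k,\;h(p_{k-1})+\nabla\psi_k\,p_{k-1}\rangle=0 .$

The vectors $p_{k-1}$ and $p_k$ are independent, and $\langle h(x_k),h(p_{k-1})\rangle=0$ by 3.6. So this can be done with $\|\nabla\psi_k\|=O(\zeta_k/\|x_k\|)$.

Multiply $\psi_k$ by a rescaled copy of a fixed smooth cutoff, supported in the $k$th ball and equal to 1 near $x_k$. Let $\psi$ be the sum of these products. Its derivatives of order $j$ on the $k$th ball are $O(\zeta_k\|x_k\|^{-j})$. Hence $\psi$ is $C^\infty$, all its derivatives vanish at 0, and its $C^2$ norm is $O(\zeta)$. Define
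$$\tilde h=h+\psi,\qquad\tilde g_j=g_j-\langle y_j,\psi\rangle .$$
The Jacobian at 0 is unchanged, and $\tilde h(x_k)$ has the strict signs $\sigma_k$.

The linearizations of $\tilde g,\tilde h$ at $x_k$ take the old values at $z_k$. They are also related to each other by the formula that defined $g$ from $h$. So the half-space argument of Lemma 3.3 again shows that $z_k$ solves the subproblem.

For small $\zeta$, uniformly in $k$, we have $\tilde g\le0$ on $[x_k,z_k]$. The new $f_k$ also remains strictly convex, since its second derivative is $\|h(p_k)\|^2+O(\zeta)\|p_k\|^2$. By 5.2 its minimizer is still $\lambda_k$. The comparisons made in 1.4b were strict and, up to scaling, finite in number, so they too persist. Thus Algorithm 1.2, applied to $\tilde g,\tilde h$, generates $\{x_k\}$. ∎

**5.3 Remark:** On the same systems, by Theorem 2.8, every safeguarded run converging to 0 has an R-factor bounded away from 1 independently of $r$. Our upper bounds concern only the two stepsizes 1.4. The Armijo stepsize, which Huang also allows, is not covered.

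## References

1. A. J. Hoffman [1952]: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, pp. 263–265.

2. T. J. Huang [1973]: Algorithms for solving systems of equations and inequalities with applications in nonlinear programming. Computer Sciences Technical Report 191, University of Wisconsin.

3. D. Leventhal and A. S. Lewis [2010]: Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res. 35, pp. 641–654.

4. D. Q. Mayne and E. Polak [1976]: Feasible directions algorithms for optimization problems with equality and inequality constraints. Math. Programming 11, pp. 67–80.

5. B. N. Pshenichnyi [1970]: Newton's method for the solution of systems of equalities and inequalities. Math. Notes 8, pp. 827–830.

6. S. M. Robinson [1972]: Extension of Newton's method to nonlinear functions with values in a cone. Numer. Math. 19, pp. 341–347.

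7. R. T. Rockafellar [1966]: Characterization of the subdifferentials of convex functions. Pacific J. Math. 17, pp. 497–510.

8. F. Ruskey and A. Williams [2009]: The coolest way to generate combinations. Discrete Math. 309, pp. 5305–5320.

9. E. Sperner [1928]: Ein Satz über Untermengen einer endlichen Menge. Math. Z. 27, pp. 544–548.

10. J. Wojciechowski [1989]: A new lower bound for snake-in-the-box codes. Combinatorica 9, pp. 91–99.
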